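# Learning Interaction Laws in Multispecies Particle Systems without Velocities: Aliasing, Stability and Convergence Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the interaction kernels of a first-order multispecies particle system can be learned from positions recorded at two times, separated by an arbitrary gap $T$. For general differential equations this is impossible, since different vector fields can share a time-$T$ map. For particle systems the answer depends on the number of species. With two species, the time-$T$ map determines all four kernels for every $T$, with no reciprocity, smallness or coercivity assumption. With three or more species it need not. If every species has at least two agents, however, indistinguishable kernels differ only by constants. When all initial conditions are available, we classify these constants completely for every $T$ outside finitely many arithmetic progressions. They vanish unless the species split into at least three groups coupled to each other by exactly linear forces. We also prove a uniform Hölder stability estimate. It gives Gaussian process posterior contraction from $M$ noisy position pairs, at any fixed gap, with an exponent that tends to $1/2$ as the smoothness grows.

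## 1 Introduction

Swarms, cell mixtures and groups exchanging opinions are often modeled as agents whose velocities are sums of pairwise forces. With several species, each ordered pair of species has its own interaction kernel, and the forces need not be reciprocal. Recovering these kernels from observations turns such a model into a quantitative one.

The convergence theory for this task treats it as a regression of velocities on positions [4, 9, 18]. Feng, Kulick and Tang [4] develop a Gaussian process (GP) version for two species. In their experiment on sample size, each trajectory is recorded only twice, five time units apart, with velocities supplied at both times. Two such frames give no usable finite-difference velocity. It is therefore natural to ask what can still be learned when the velocities are discarded.

The obstacle is *aliasing*: different dynamics may agree at the observation times. Non-reciprocal forces can produce rotation, and a full rotation between two frames is invisible. We show that the two-species setting of [4] is exactly the largest in which aliasing never occurs, and we describe what happens beyond it.

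**Our contributions**

- For two species and every $T>0$, the time-$T$ map on a convex region determines the kernels at all distances present in that region (Theorem 4.1).
- For any number of species, each with at least two agents, aliases differ by constants (Theorem 4.2). A nonparametric ambiguity is thus reduced to the choice of a matrix logarithm.
- Outside a discrete set of gaps, we give necessary and sufficient conditions for aliasing on the whole configuration space (Theorem 4.4). Nonlinear cross-species forces exclude it once their graph has at most two components, and this number is sharp.
- We prove Hölder stability uniformly over balls of smooth kernels, and deduce posterior contraction at a fixed gap (Theorems 4.6 and 4.7).

### Relevant Works

Rates with observed velocities, under coercivity conditions, are proved in [4, 9, 18]. Weak formulations [6, 17] avoid velocities but approximate time integrals by quadrature. In particular, the error bounds of [17] vanish only as the gap tends to zero. Steady states determine kernels at best up to scale [5]. To our knowledge, no earlier work identifies nonparametric kernels of a deterministic multispecies system at an arbitrary fixed gap.

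For general smooth ODEs, Schötz and Siebel [14, Theorem 3.6] show that a fixed time step leaves an error that no amount of data removes. Zeng et al. [20] obtain exact identification above a critical sampling frequency. Our results impose no such bound.

Two classical facts underlie this paper. First, a two-state Markov generator is determined by one transition matrix, whereas Speakman [15] found two three-state generators that share one. This is the case of constant kernels, and Example 5.1 adapts her construction. Second, a scalar $C^1$ vector field with a zero is determined by its time-$T$ map, as in the theory of Szekeres [16] and Kopell [8]; see [19] for continuity of this correspondence. Our additions are the reduction of the $N$-body problem to scalar flows, the classification, and the quantitative estimates.

The passage from stability to posterior contraction follows Monard, Nickl and Paternain [10] and Nickl [11]. Nickl, Pavliotis and Ray [12] apply that method to mean-field equations observed throughout a time interval.

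**Notations and Preliminaries.** We write $\mathbf 1$ for the all-ones vector and $\|f\|_I=\sup_I|f|$. For a kernel $\phi$, we set $\tilde\phi=\phi-\phi(0)$. The $C^s$ norm is the largest supremum of a derivative of order at most $s$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on the fixed parameters of the statement being proved.

**Organization of the paper.** Section 2 formulates the problem and Section 3 describes the GP method. Section 4 states the theory, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Model Setup and Problem Formulation

Consider $N$ agents in $\mathbb R^d$, divided into $K\ge2$ species with known index sets $C_1,\dots,C_K$. They evolve by

$$
\dot x_i=\frac1N\sum_{q=1}^K\sum_{j\in C_q}\phi^{pq}(|x_j-x_i|)\,(x_j-x_i),\qquad i\in C_p. \tag{2.1}
$$

We abbreviate this as $\dot X=\mathcal F_\phi(X)$. For $K=2$ it is the model of [4].

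| Variable | Definition |
|---|---|
| $N_p$, $n_p$ | size of species $p$, and $n_p=N_p/N$ |
| $c_p$ | centroid of species $p$, with $c=(c_1,\dots,c_K)$ |
| $g^{pq}(z)$ | pair force $\phi^{pq}(\lvert z\rvert)z$ |
| $\Phi^\phi_t$ | flow of (2.1) |
| $A$ | the $K\times K$ matrix with $(Ac)_p=\sum_q n_q\phi^{pq}(0)(c_q-c_p)$ |

*Table 1: Notation for multispecies systems.*

**Assumption 2.1.** All kernels belong to $C^1([0,\infty))$, and all solutions exist for $t\ge0$.

The second requirement holds, for example, for bounded kernels. The forces $g^{pq}$ are then $C^1$, and so is the flow. If $N_p=1$, then $\phi^{pp}$ does not enter (2.1) and is omitted from all statements.

Initial positions lie in a set $Q\subset\mathbb R^d$. Either $Q$ is compact and convex, with nonempty interior and diameter $2R$, or $Q=\mathbb R^d$ and $R=\infty$. The experiments of [4] use $Q=[-1,1]^2$.

**Definition 2.2.** A family $\psi=(\psi^{pq})$ is a *$T$-alias of $\phi$ on $Q$* if $\Phi^\psi_T=\Phi^\phi_T$ on $Q^N$.

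For the statistical problem, $Q$ is compact and the data are $M$ independent pairs

$$
X^{(m)}\sim\mu_0,\qquad Y^{(m)}=\Phi^\phi_T(X^{(m)})+\sigma\epsilon^{(m)},\qquad \epsilon^{(m)}\sim\mathcal N(0,I_{dN}). \tag{2.2}
$$

The noise is independent of $X^{(m)}$, and $\sigma>0$ is known. The measure $\mu_0$ has a density on $Q^N$ that is bounded above and away from zero. The gap $T$ stays fixed as $M\to\infty$.

## 3 Methodology

### 3.1 Prior

Fix an integer $s\ge3$, a number $b>0$, and a smooth cutoff $\chi$ on $[0,\infty)$ supported in $[0,b)$. We model the kernels as

$$
\psi_\theta^{pq}(r)=\chi(r^2)\,\theta^{pq}(r^2).
$$

Using the squared distance makes the force smooth at collisions. The cutoff only makes the parameter domain bounded, and it may lie beyond every distance that the agents visit.

The $\theta^{pq}$ are independent centered Matérn processes on $[0,b]$ with smoothness $\nu=s+\frac12$, multiplied by $M^{-1/(4s+6)}$. These processes have $C^s$ paths and reproducing kernel Hilbert space (RKHS) $H^{s+1}([0,b])$; see [7].

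### 3.2 Posterior

The velocity likelihood of [4] is replaced by the likelihood of (2.2). With $\Pi$ denoting the prior,

$$
d\Pi(\theta\mid\text{data})\propto\exp\Big(-\frac1{2\sigma^2}\sum_{m=1}^M\big|Y^{(m)}-\Phi_T^{\psi_\theta}(X^{(m)})\big|^2\Big)\,d\Pi(\theta). \tag{3.1}
$$

The forward map is nonlinear, so this posterior is not Gaussian. Its consistency depends on the injectivity and stability of $\phi\mapsto\Phi_T^\phi$.

## 4 Learning theory

### 4.1 Identifiability at an arbitrary gap

**Theorem 4.1 (Two species).** Let $K=2$, $N_1,N_2\ge1$ and $T>0$. If $\psi$ is a $T$-alias of $\phi$ on $Q$, then $\psi^{pq}=\phi^{pq}$ on $[0,2R)$ for all $p,q$.

This fails for $K\ge3$, but the shape of every kernel remains identifiable.

**Theorem 4.2 (Aliases differ by constants).** Let all $N_p\ge2$ and let $T>0$. If $\psi$ is a $T$-alias of $\phi$ on $Q$, there is a real $K\times K$ matrix $B$ such that

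$$
\psi^{pq}=\phi^{pq}+\frac{B_{pq}}{n_q}\quad\text{on }[0,R),\qquad B\mathbf 1=0. \tag{4.1}
$$

Moreover, $e^{T(A+B)}=e^{TA}$.

The idea is to place two agents of one species at $\pm\rho$ and all others at the origin. By symmetry, $\rho$ obeys a scalar equation, which cannot be aliased. Two agents of species $p$ at the origin then act as a probe: the rate at which they separate measures a single kernel. The proofs are in Appendix A.

**Corollary 4.3.** In Theorem 4.2 one has $B=0$, for every $T$, in each of the following cases:

1. $A$ has distinct real eigenvalues.
2. Both systems are reciprocal, that is, $\phi^{pq}=\phi^{qp}$ and $\psi^{pq}=\psi^{qp}$.
3. For each $p\ne q$, the kernels $\phi^{pq}$ and $\psi^{pq}$ agree at some point of $[0,R)$. This holds if both have range less than $R$.

*Proof.* In case 1, $A+B$ commutes with $e^{TA}$, which has distinct real eigenvalues. So $A+B$ is diagonal in a real eigenbasis of $A$, and the two diagonals agree. In case 2, $A$ and $A+B$ are self-adjoint for the weights $n_p$, and the exponential is injective on such matrices. Case 3 follows from (4.1). ∎

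### 4.2 Classification of aliases

If $A$ has a non-real eigenvalue, then $e^{TA}$ has infinitely many real logarithms for every $T$. The nonlinear part of the forces decides which of them give aliases.

Let $\mathcal G(\phi)$ be the graph on $\{1,\dots,K\}$ in which $p\neq q$ are joined when at least one of $\phi^{pq}$, $\phi^{qp}$ is nonconstant. Thus unjoined species exert linear forces on each other.

**Theorem 4.4 (Classification).** Let all $N_p\ge2$ and $Q=\mathbb R^d$. For every $\phi$ there is a set $E$, a union of at most $K(K-1)$ progressions $\{\tau,2\tau,3\tau,\dots\}$, with the following property. For $T\notin E$, the $T$-aliases of $\phi$ are exactly the families (4.1) with $e^{TB}=I$ and

- **(i)** $AB=BA$;
- **(ii)** rows $p$ and $q$ of $B$ are equal whenever $\{p,q\}$ is an edge of $\mathcal G(\phi)$;
- **(iii)** $B_{pk}\,n_q\,\tilde\phi^{kq}=B_{pq}\,n_k\,\tilde\phi^{qk}$ for all $p$ and all $k\ne q$.

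Families satisfying these conditions are $T$-aliases also when $T\in E$.

Such an alias adds to the true motion a translation of each species, which returns to zero at time $T$. Condition (ii) says that nonlinearly coupled species are translated together. Condition (iii) says that the nonlinear forces cancel in the combinations of centroids that drive these translations. The proof is in Appendix B.

**Corollary 4.5.** In the setting of Theorem 4.4, suppose that $\mathcal G(\phi)$ has at most two connected components. Then for $T\notin E$ the only $T$-alias of $\phi$ is $\phi$. Conversely, every graph with at least three components equals $\mathcal G(\phi)$ for some $\phi$ that has a nontrivial $T$-alias for every $T$.

*Proof.* A real matrix $B\ne0$ with $e^{TB}=I$ is diagonalizable over $\mathbb C$ and has a conjugate pair of nonzero eigenvalues. If $B\mathbf 1=0$, then $\operatorname{Ran}B+\mathbb R\mathbf 1$ has dimension at least three. By (ii), all its vectors are constant on components. Hence there are at least three components.

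Conversely, suppose there are $m\ge3$ components. Put bounded, nonconstant, reciprocal kernels on the edges, and set all other kernels to zero. Let $P:\mathbb R^m\to\mathbb R^K$ extend a vector to be constant on components. Let $S:\mathbb R^K\to\mathbb R^m$ take the $n_p$-weighted average over each component. Then $SP=I$, $AP=0$ and $SA=0$. Choose an $m\times m$ matrix $B'$ that annihilates $\mathbf 1$ and generates a rotation of period $T$ in a plane orthogonal to $\mathbf 1$. Then $B=PB'S$ is nonzero and satisfies all the conditions. ∎

### 4.3 Stability and convergence rates

In this subsection $Q$ is compact, and we assume that all $N_p\ge2$ if $K\ge3$. In view of Theorems 4.1 and 4.2, we measure the error by

$$
\operatorname{err}(\psi,\phi)=
\begin{cases}
\max_{p,q}\|\psi^{pq}-\phi^{pq}\|_{[0,2R]},&K=2,\\[2pt]
\max_{p,q}\|\tilde\psi^{pq}-\tilde\phi^{pq}\|_{[0,R]},&K\ge3.
\end{cases}
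$$

**Theorem 4.6 (Hölder stability).** Let $s\ge3$ be an integer. Suppose all pair forces of $\phi$ and $\psi$ have $C^s(\mathbb R^d)$ norm at most $\Lambda$. Then for every $T>0$,

$$
\operatorname{err}(\psi,\phi)\le C\,\|\Phi_T^\psi-\Phi_T^\phi\|_{L^2(\mu_0)}^{\alpha_s},\qquad
\alpha_s=\frac{(s-2)^2}{(s+4)(s+dN/2)}.
$$

The constant $C$ depends only on $s,\Lambda,T,d,N,Q$ and $\mu_0$.

No nondegeneracy is assumed. The estimate is uniform over systems with degenerate equilibria or arbitrarily slow regions.

**Theorem 4.7 (Posterior contraction).** Let $\phi=\psi_{\theta_0}$ with all $\theta_0^{pq}\in H^{s+1}([0,b])$. For every $T>0$ there is a constant $C$ such that the posterior (3.1) satisfies

$$
\Pi\big(\operatorname{err}(\psi_\theta,\phi)\le CM^{-\beta_s}\,\big|\,\text{data}\big)\to1\quad\text{in probability},\qquad
\beta_s=\alpha_s\,\frac{s+1}{2s+3}.
$$

The proofs are in Appendix C. As $s\to\infty$ we have $\beta_s\to\frac12$. This is also the limit of the minimax exponent $s/(2s+1)$ for observed velocities [18]. We do not claim that $\beta_s$ is optimal for fixed $s$.

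## 5 Examples

In both examples $K=3$, indices are taken modulo 3, and $(Jc)_p=(c_{p+1}-c_{p-1})/\sqrt3$. The eigenvalues of $J$ are $0$ and $\pm\mathrm i$.

### Example 5.1: A hidden cyclic pursuit

Let $N_1=N_2=N_3\ge2$. Take arbitrary bounded $C^1$ intra-species kernels, and let all cross-species kernels equal a constant $a$. Then $A=a(\frac13\mathbf 1\mathbf 1^\top-I)$ commutes with $B=\frac{2\pi}TJ$. By Theorem 4.4,

$$
\psi^{pp}=\phi^{pp},\qquad \psi^{p,p\pm1}=a\pm\frac{2\sqrt3\,\pi}{T}
$$

is a $T$-alias. So a reciprocal system and a cyclic pursuit agree at all times $T,2T,\dots$, from every initial condition.

Now replace $\phi^{12}$ by a nonconstant kernel, however close to $a$. The graph then has two components. By Corollary 4.5, the new system has no nontrivial alias outside a discrete set of gaps.

### Example 5.2: Species with a single agent

The hypothesis $N_p\ge2$ cannot be dropped from Theorem 4.4. Let $N_1=N_2=N_3=1$ and $\phi^{pq}(r)=r^2$. Then $\mathcal F_\phi=-\nabla U$, where $U=\frac1{12}\sum_p|x_{p+1}-x_p|^4$.

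Write $x_p=\bar x+u\cos\omega_p+u'\sin\omega_p$ with $\omega_p=\omega+2\pi p/3$. The orthogonal map $e^{tJ}$ replaces $\omega$ by $\omega+t$. We have $|x_{p+1}-x_p|^2=\alpha+\beta\cos(2\omega_p+\gamma)$, with $\alpha,\beta,\gamma$ independent of $p$ and $\omega$. Hence $12U=3\alpha^2+\frac32\beta^2$ does not depend on $\omega$.

It follows that $\mathcal F_\phi$ commutes with $e^{tJ}$. Thus $\psi^{p,p\pm1}(r)=r^2\pm2\sqrt3\pi/T$ is a $T$-alias for every $T$, although $\mathcal G(\phi)$ is complete.

## 6 Conclusion and Future Work

Two position frames per trajectory, at any gap, suffice to learn a two-species system. With more species, each having at least two agents, they determine the kernels up to constants. Outside a discrete set of gaps, the constants that can occur on the whole configuration space are described exactly.

Three questions remain open. The first is the exact classification for $K\ge3$ when $T\in E$ or $Q$ is bounded; there Theorem 4.2 gives only a necessary condition. The second is the minimax exponent for fixed smoothness. The third is the dependence on $N$. Our proofs use nearly collapsed configurations, which are rare in large populations, so the constants may be very large.

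# Appendix

## A Reduction to scalar flows

### A.1 Scalar flows

Let $v,w\in C^1([0,\infty))$ vanish at $0$ and have forward complete flows $f_t$ and $h_t$, respectively. Primes denote spatial derivatives. We have

$$
w(h_tx)=h_t'(x)w(x),\qquad h_t'(x)=\exp\int_0^tw'(h_\tau x)\,d\tau,\qquad h_Tx-x=w(x)\int_0^Th_t'(x)\,dt, \tag{A.1}
$$

and likewise for $v$ and $f_t$.

Fix $\ell>0$ and put $I=[0,\max(\ell,h_T\ell)]$. This is the set swept out by $[0,\ell]$ under $h_t$ for $0\le t\le T$. Note that $w>0$ on $I\setminus[0,\ell]$.

For $x\in I$ with $w(x)\ne0$, define the *descending chain* by $x_0=x$ and

$$
x_{k+1}=h_T(x_k)\ \text{ if }w(x)<0,\qquad x_{k+1}=h_{-T}(x_k)\ \text{ if }w(x)>0.
$$

It decreases to the largest zero $x_\infty$ of $w$ below $x$. Every two consecutive terms form a pair $\{y,h_Ty\}$ with $y\in[0,\ell]$.

**Lemma A.1.**

(a) If $f_T=h_T$ on $[0,\ell]$, then $v=w$ on $I$. Consequently $f_t=h_t$ on $[0,\ell]$ for $0\le t\le T$.

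(b) If $\zeta$ is continuous and $P(y):=\int_0^T\zeta(h_ty)\,dt$ vanishes on $[0,\ell]$, then $\zeta=0$ on $[0,\ell]$.

*Proof.* (a) By the last identity in (A.1), $v$ and $w$ have the same zeros in $[0,\ell]$. By the first, $v/w$ is constant along each descending chain. At the limit point,
$$e^{Tv'(x_\infty)}=f_T'(x_\infty)=h_T'(x_\infty)=e^{Tw'(x_\infty)},$$
so $v'(x_\infty)=w'(x_\infty)$. For $k\geq1$ the last identity gives

$$
\frac{v(x_k)}{w(x_k)}=\frac{\int_0^Th_t'(x_k)\,dt}{\int_0^Tf_t'(x_k)\,dt}\longrightarrow1 .
$$

Hence $v(x)=w(x)$.

(b) For every $y$,

$$
\frac d{dt}P(h_ty)\Big|_{t=0}=\zeta(h_Ty)-\zeta(y). \tag{A.2}
$$

So $\zeta(h_Ty)=\zeta(y)$ for $y<\ell$, and by continuity for $y=\ell$. Thus $\zeta$ is constant along descending chains. At a zero $y$ of $w$ in $[0,\ell]$ we have $T\zeta(y)=P(y)=0$. Continuity finishes the proof. ∎

### A.2 Invariant configurations

It suffices to treat $R<\infty$. The system is equivariant under rigid motions, so we may assume that $Q$ contains the segment $[-R,R]e_1$. Configurations on the line $\mathbb Re_1$ stay on it. We may therefore take $d=1$ and $Q=[-R,R]$. The forces $g^{pq}$ are then odd functions on $\mathbb R$.

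For any two families, put $\delta=\psi-\phi$ and $B_{pq}=n_q\delta^{pq}(0)$.

**Dipoles.** Suppose $N_q\ge2$. Let $X_q(\rho)$ be the configuration with two agents of species $q$ at $\pm\rho$ and all other agents at $0$. By oddness, the agents at $0$ feel no force and the other two have opposite velocities. Hence $\Phi^\phi_tX_q(\rho)=X_q(f_t\rho)$, where $f_t$ is the flow of

$$
v_q^\phi(\rho)=-\frac1N\Big[g^{qq}(2\rho)+(N_q-2)g^{qq}(\rho)+\sum_{p\ne q}N_p\,g^{qp}(\rho)\Big].
$$

The difference $u_q=v_q^\psi-v_q^\phi$ satisfies

$$
u_q'(0)=-(B\mathbf 1)_q, \tag{A.3}
$$

$$
N\Big(u_q'(0)-\frac{u_q(\rho)}\rho\Big)=2\tilde\delta^{qq}(2\rho)+(N_q-2)\tilde\delta^{qq}(\rho)+\sum_{p\ne q}N_p\tilde\delta^{qp}(\rho).
$$

Take suprema over $\rho\le R$. If $N_q\le3$, the second term on the right is absorbed by the first. Therefore

$$
\|\tilde\delta^{qq}\|_{[0,2R]}\lesssim\|u_q'\|_{[0,R]}+\sum_{p\ne q}\|\tilde\delta^{qp}\|_{[0,R]}+1_{\{N_q\ge4\}}\,\|\tilde\delta^{qq}\|_{[0,R]}. \tag{A.4}
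$$

**Probes.** Suppose two agents $i,i'$ of species $p$ lie at the origin in $X_q(\rho)$. This is the case if $p\ne q$ and $N_p\ge2$, or if $p=q$ and $N_q\ge4$.

Let $\xi=e_i-e_{i'}$. The first-order effects of this perturbation on every other agent cancel. Since the derivatives of the forces are even, we obtain $D\mathcal F_\phi(X_q(\rho))\xi=-a^\phi_{pq}(\rho)\,\xi$, where

$$
a_{pq}^\phi(\rho)=\sum_kn_k\phi^{pk}(0)+\frac2N\big[(g^{pq})'(\rho)-\phi^{pq}(0)\big].
$$

Solving the variational equation gives

$$
D\Phi_T^\phi(X_q(\rho))\,\xi=\exp\Big(-\int_0^Ta^\phi_{pq}(f_t\rho)\,dt\Big)\,\xi. \tag{A.5}
$$

Finally, $a^\psi_{pq}-a^\phi_{pq}=(B\mathbf 1)_p+\frac2N(\rho\,\tilde\delta^{pq})'$, and the last term vanishes at $\rho=0$. Hence

$$
\|\tilde\delta^{pq}\|_{[0,R]}\le N\,\|a^\psi_{pq}-a^\phi_{pq}\|_{[0,R]}. \tag{A.6}
$$

**Two clusters.** Suppose $K=2$. Configurations with species 1 at $x$ and species 2 at $x+r$ are invariant, and

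$$
\dot r=-n_2g^{12}(r)-n_1g^{21}(r),\qquad x(T)-x(0)=n_2\int_0^Tg^{12}(r(t))\,dt. \tag{A.7}
$$

With $x(0)=-R$, every $r(0)\in[0,2R]$ is available.

### A.3 Proofs of the identifiability theorems

*Proof of Theorem 4.2.* Apply Lemma A.1(a) to each dipole, with $\ell=R$. We get $u_q=0$ on $[0,R]$, and the two dipole flows agree up to time $T$. By (A.3), $B\mathbf 1=0$.

For each available probe, (A.5) and Lemma A.1(b) give $a^\psi_{pq}=a^\phi_{pq}$ on $[0,R]$. By (A.6), $\tilde\delta^{pq}=0$ on $[0,R]$ for $p\ne q$, and also for $p=q$ when $N_q\ge4$. Then (A.4) gives $\tilde\delta^{qq}=0$ for every $q$. This proves (4.1).

The origin is an equilibrium. On vectors that are constant within each species, $D\mathcal F_\phi(0)$ and $D\mathcal F_\psi(0)$ act as $A$ and $A+B$. Comparing the derivatives of the time-$T$ maps at the origin gives $e^{T(A+B)}=e^{TA}$. ∎

*Proof of Theorem 4.1.* Apply Lemma A.1(a) to the first equation in (A.7), with $\ell=2R$. It gives $n_2\delta^{12}+n_1\delta^{21}=0$ on $[0,2R]$, and shows that $r(t)$ is the same in both systems. The second equation and Lemma A.1(b) then give $\delta^{12}=0$ on $[0,2R]$. Hence $\delta^{21}=0$ there as well.

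Now let $N_q\ge2$. As in the previous proof, $u_q=0$ on $[0,R]$, and $\tilde\delta^{qq}=0$ on $[0,R]$ if $N_q\ge4$. By (A.4), $\tilde\delta^{qq}=0$ on $[0,2R]$. By (A.3), $\delta^{qq}(0)=0$. ∎

## B Classification of aliases

Let $\mathcal B$ be the space of real $K\times K$ matrices with $B\mathbf 1=0$. It has dimension $K(K-1)$. For $B\in\mathcal B$, define a linear vector field by

$$
(W_BX)_i=(Bc)_p,\qquad i\in C_p.
$$

If (4.1) holds with $R=\infty$, then $\mathcal F_\psi=\mathcal F_\phi+W_B$. The map $e^{tW_B}$ sends $c$ to $e^{tB}c$ and preserves each agent's position relative to its centroid.

We first show that, for most gaps, an alias satisfies the commutation relation

$$
D\mathcal F_\phi(X)\,W_BX=W_B\,\mathcal F_\phi(X)\qquad\text{for all }X. \tag{B.1}
$$

**Lemma B.1.** There is a union $E$ of at most $K(K-1)$ progressions $\{\tau,2\tau,\dots\}$, depending only on the system $\mathcal F_\phi$, with the following property. If $T\notin E$, $B\in\mathcal B$, and $\mathcal F_\phi+W_B$ has the same time-$T$ map as $\mathcal F_\phi$, then (B.1) holds.

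*Proof.* Write $\Phi_t=\Phi_t^\phi$. For $t\ge0$ set

$$
Y_B(t,X)=D\Phi_t(X)^{-1}\,W_B\,\Phi_t(X).
$$

This is continuous in $(t,X)$ and linear in $B$. Let $\mathcal B_T$ be the subspace of those $B$ with $Y_B(T,\cdot)=W_B$. For $B\in\mathcal B_T$, the identity $\Phi_{t+T}=\Phi_T\circ\Phi_t$ shows that every $Y_B(\cdot,X)$ is $T$-periodic.

Let $\mathcal V$ be the span of all the $\mathcal B_T$. For $B\in\mathcal V$, the function $Y_B(\cdot,X)$ is a finite sum of periodic functions. So the means

$$
L_{\omega,X}(B)=\lim_{S\to\infty}\frac1S\int_0^Se^{-\mathrm i\omega t}\,Y_B(t,X)\,dt,\qquad\omega>0,
$$

exist and are linear in $B$. By dimension, we can choose at most $K(K-1)$ pairs $(\omega_j,X_j)$ whose maps $L_{\omega_j,X_j}$ have the same common kernel in $\mathcal V$ as all the $L_{\omega,X}$. Let $E$ be the set of positive integer multiples of the numbers $2\pi/\omega_j$.

A vector field is invariant under its own time-$T$ map. Under the hypothesis, both $\mathcal F_\phi$ and $\mathcal F_\phi+W_B$ are therefore invariant under $\Phi_T$. Subtracting gives $B\in\mathcal B_T$.

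Since $\omega_jT\notin2\pi\mathbb Z$, periodicity gives $L_{\omega_j,X_j}(B)=0$ for all $j$. Hence all $L_{\omega,X}(B)$ vanish. Each $Y_B(\cdot,X)$ is thus a real periodic function with no nonconstant Fourier mode, so it is constant. Differentiating at $t=0$ gives (B.1). ∎

**Lemma B.2.** Let all $N_p\ge2$ and $B\in\mathcal B$. Then (B.1) is equivalent to conditions (i)–(iii).

*Proof.* Fix a species $p$ and define

$$
m_q(c)=(Bc)_q-(Bc)_p,\qquad G_{kq}=B_{pk}\,n_q\,g^{kq}-B_{pq}\,n_k\,g^{qk}.
$$

Each $G_{kq}$ is odd, and $G_{qk}=-G_{kq}$. Forces within a species do not move its centroid. So the component of (B.1) for an agent $i\in C_p$ reads

$$
\frac1N\sum_{q\ne p}\sum_{j\in C_q}Dg^{pq}(x_j-x_i)\,m_q(c)=\sum_{k<q}\frac1{N_kN_q}\sum_{l\in C_k,\ j\in C_q}G_{kq}(x_j-x_l). \tag{B.2}
$$

Under (ii), only linear forces contribute to the left side, which then equals $(ABc)_p$. Condition (iii) says that all $G_{kq}$ are linear, and the right side then equals $(BAc)_p$. So, given (ii) and (iii), relation (B.1) is equivalent to (i).

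It remains to derive (ii) and (iii) from (B.2). We restrict to collinear configurations, so that $d=1$. In each species $k$, put two agents at $c_k\pm\rho_k$ and the others at $c_k$. The real parameters $c_k,\rho_k$ are free. Let $i$ be the agent at $c_p+\rho_p$.

*Step 1: if $m_q\not\equiv0$, then $g^{pq}$ is a polynomial of degree at most three.* Put $h=(g^{pq})'$ and $H_\rho(z)=h(z+\rho)+h(z-\rho)-2h(z)$. Subtract from (B.2) the same equation for the agent at $c_p-\rho_p$. The right sides cancel. Then subtract the resulting identity at $\rho_q=0$. What remains is

$$
\big[H_{\rho_q}(c_q-c_p-\rho_p)-H_{\rho_q}(c_q-c_p+\rho_p)\big]\,m_q(c)=0.
$$

The linear form $m_q$ is nonzero on a dense set, so every $H_\rho$ is constant. Thus the third differences of $h$ vanish. By Lemma D.1 and oddness,
$$g^{pq}(z)=\phi^{pq}(0)z+\beta_qz^3.$$
If $m_q\equiv0$, we set $\beta_q=0$. In both cases put $y_q(c)=n_q\beta_qm_q(c)$.

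Let $V_k=2\rho_k^2/N_k$ be the variance of species $k$. The left side of (B.2) is now

$$
(ABc)_p+3\sum_{q\ne p}y_q(c)\big[(c_q-c_p-\rho_p)^2+V_q\big]. \tag{B.3}
$$

*Step 2: every $G_{kq}$ is a polynomial of degree at most three.* Set all $\rho_k=0$. By (B.3), the sum $\sum_{k<q}G_{kq}(c_q-c_k)$ is a polynomial of degree at most three in $c$. Take one difference in $c_k$ and three in $c_q$. This annihilates the polynomial and every term of the sum except $G_{kq}$. Hence the fourth differences of $G_{kq}$ vanish.

By Lemma D.1 and oddness, $G_{kq}(z)$ is a linear function plus $\Gamma_{kq}z^3$. The matrix $\Gamma$ is antisymmetric. For general $\rho_k$, the right side of (B.2) is therefore a linear function of $c$ plus

$$
\sum_{k<q}\Gamma_{kq}\big[(c_q-c_k)^3+3(c_q-c_k)(V_k+V_q)\big]. \tag{B.4}
$$

*Step 3: comparison of coefficients.* Compare in (B.3) and (B.4) the coefficients of $\rho_k^2$ for $k\ne p$, of $\rho_p$, and of $\rho_p^2$. This gives

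$$
y_k=\sum_q\Gamma_{kq}(c_q-c_k)\quad(k\ne p),
$$

$$
\sum_{k\ne p}(c_k-c_p)\,y_k=0,\qquad\qquad \sum_{k\ne p}y_k=\frac2{N_p}\sum_q\Gamma_{pq}(c_q-c_p).
$$

Insert the first identity into the second at $c_p=0$. Since $c^\top\Gamma c=0$, we obtain $\sum_{k\ne p}(\Gamma\mathbf 1)_kc_k^2=0$. So $(\Gamma\mathbf 1)_k=0$ for $k\ne p$, and antisymmetry gives $\Gamma\mathbf 1=0$.

It follows that $y_k=(\Gamma c)_k$ for $k\neq p$, and $\sum_{k\ne p}y_k=-(\Gamma c)_p$. The third identity becomes $(1+2/N_p)(\Gamma c)_p=0$. Thus row $p$ and column $p$ of $\Gamma$ vanish, and

$$
n_k\beta_k\,(B_{kq}-B_{pq})=\Gamma_{kq}\qquad\text{for all }k\ne p\text{ and all }q. \tag{B.5}
$$

*Step 4: $\Gamma=0$.* Suppose that $k\ne p$ and $\phi^{pk}$ is nonconstant. We claim that $B_{pk}=B_{kk}$ and $B_{kp}=B_{pp}$. This is clear if $m_k\equiv0$. Otherwise $\beta_k\ne0$, and the claim follows from (B.5) with $q=k$ and $q=p$.

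The species $p$ was arbitrary, and the conclusion of the claim is symmetric in $p$ and $k$. Therefore

$$
B_{kq}=B_{qq}\qquad\text{whenever }\{k,q\}\text{ is an edge of }\mathcal G(\phi). \tag{B.6}
$$

Fix $p$ again, and suppose $\Gamma_{kq}\ne0$. Then $p,k,q$ are distinct. The pair $\{k,q\}$ is an edge, since $G_{kq}$ is nonlinear. The pair $\{p,q\}$ is an edge, since $\Gamma_{qk}\ne0$ forces $\beta_q\ne0$ by (B.5). Now (B.6) gives $B_{kq}=B_{qq}=B_{pq}$, which contradicts (B.5).

So $\Gamma=0$, which is (iii). If $\phi^{pk}$ were nonconstant with $m_k\not\equiv0$, then $\beta_k\ne0$, and (B.5) would give $m_k\equiv0$. This contradiction proves (ii). ∎

*Proof of Theorem 4.4.* Suppose (B.1) holds. Then $\mathcal F_\phi(e^{tW_B}X)=e^{tW_B}\mathcal F_\phi(X)$, so the flow of $\mathcal F_\phi+W_B$ is $e^{tW_B}\circ\Phi_t^\phi$. The image of $\Phi_T^\phi$ is open. Hence the two time-$T$ maps agree if and only if $e^{TW_B}=I$, that is, $e^{TB}=I$. With Lemma B.2, this proves sufficiency for every $T$.

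Conversely, let $T\notin E$. Any $T$-alias has the form (4.1) by Theorem 4.2, and satisfies (B.1) by Lemma B.1. Lemma B.2 gives (i)–(iii), and the previous paragraph gives $e^{TB}=I$. ∎

## C Stability and posterior contraction

We need a quantitative form of Lemma A.1. A descending chain may spend arbitrarily long in regions where the field is small. We therefore stop it at a threshold and use a local estimate from there.

**Lemma C.1.** In the setting of Section A.1, let $s\ge3$ and let $v,w$ have $C^s$ norm at most $\Lambda$. Put $u=w-v$. Suppose $\|h_T-f_T\|_{C^1([0,\ell])}\le\varepsilon\le1$.

(a) We have $\|u\|_{C^1(I)}\lesssim\varepsilon^{(s-1)/(s+4)}$.

(b) Let $a,\hat a$ have $C^2$ norm at most $\Lambda$. Suppose the function $y\mapsto\int_0^T[\hat a(h_ty)-a(f_ty)]\,dt$ has $C^1([0,\ell])$ norm at most $\varepsilon$. Then $\|\hat a-a\|_{[0,\ell]}\lesssim\varepsilon^{(s-1)/(s+4)}$.

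The constants depend only on $s,\Lambda,T,\ell$.

*Proof.* By (A.1), for $0\le t\le T$ we have $h_t'\asymp1$, $f_t'\asymp1$, and
$$|w(h_ty)|\asymp|w(y)|\asymp|h_Ty-y|.$$
Along every descending chain, therefore,

$$
\sum_k|w(x_k)|\lesssim\sum_k(x_k-x_{k+1})\lesssim1. \tag{C.1}
$$

Subtracting the two differential equations, and then the two variational equations, gives

$$
h_ty-f_ty=\int_0^t\exp\Big(\int_\tau^t\kappa\Big)\,u(h_\tau y)\,d\tau, \tag{C.2}
$$

$$
\log h_t'(y)-\log f_t'(y)=\int_0^t\big[u'(h_\tau y)+v'(h_\tau y)-v'(f_\tau y)\big]\,d\tau. \tag{C.3}
$$

Here $\kappa$ is a difference quotient of $v$ along the two orbits, so $|\kappa|\le\Lambda$. Put $U=\|u''\|_I$, and let $0<\eta\le\eta_0$, where $\eta_0$ is a small constant.

*Slow points.* Let $x\in I$ with $|w(x)|\le\eta$. Then $x$ lies on an arc $\{h_ty:0\le t\le T\}$ with $y\in[0,\ell]$, and this arc has length $\lesssim\eta$. Let $m_0$ and $m_1$ be the suprema of $|u|$ and $|u'|$ on the arc.

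The weight in (C.2) is positive and bounded below. Taking $t=T$, we find a point of the arc where $|u|\lesssim\varepsilon$. By (C.2) we also have $|h_\tau y-f_\tau y|\lesssim m_0$. So (C.3) gives a point of the arc where $|u'|\lesssim\varepsilon+m_0$. Hence

$$
m_0\lesssim\varepsilon+\eta m_1,\qquad m_1\lesssim\varepsilon+m_0+\eta U.
$$

For $\eta_0$ small enough, this yields

$$
|u(x)|\lesssim\varepsilon+\eta^2U. \tag{C.4}
$$

*Fast points.* For $y\in[0,\ell]$, (A.1) gives

$$
u(h_Ty)-h_T'(y)u(y)=(h_T'-f_T')(y)\,v(y)+v(f_Ty)-v(h_Ty)=O(\varepsilon).
$$

Dividing by $w(h_Ty)=h_T'(y)w(y)$ shows that $u/w$ changes by $O(\varepsilon/|w(y)|)$ in one step of a chain.

Let $x\in I$ with $|w(x)|>\eta$, and let $n$ be the first index with $|w(x_n)|\le\eta$. Then $|w(x_k)|\gtrsim\eta$ for all $k\le n$, and $n\lesssim1/\eta$ by (C.1). Using (C.4) at $x_n$, we get

$$
\Big|\frac uw(x)\Big|\lesssim\frac{\varepsilon+\eta^2U}{\eta}+\frac{\varepsilon}{\eta^2}.
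$$

*Proof of (a).* Since $|w|\le\Lambda$, the two cases together give

$$
\|u\|_I\lesssim\varepsilon\eta^{-2}+\eta U.
$$

The length of $I$ lies between $\ell$ and $\ell+\Lambda T$, so Lemma D.2 gives $U\lesssim\|u\|_I^{1-2/s}$. We may assume $u\not\equiv0$ on $I$. Take $\eta=c\,\|u\|_I^{2/s}$, with $c$ so small that $\eta\le\eta_0$ and the last term is absorbed. Then $\|u\|_I^{1+4/s}\lesssim\varepsilon$. Interpolating once more,

$$
\|u\|_{C^1(I)}\lesssim\|u\|_I^{1-1/s}\lesssim\varepsilon^{(s-1)/(s+4)}.
$$

*Proof of (b).* By (C.2) and (C.3), $\|h_t-f_t\|_{C^1([0,\ell])}\lesssim\|u\|_{C^1(I)}$ for $t\le T$. Put $\zeta=\hat a-a$ and $P(y)=\int_0^T\zeta(h_ty)\,dt$. The hypothesis and part (a) give
$$\|P\|_{C^1([0,\ell])}\lesssim\varepsilon^{(s-1)/(s+4)}.$$

At zeros of $w$ we have $\zeta=P/T$. By (A.2), $\zeta(h_Ty)-\zeta(y)=w(y)P'(y)$. Summing along a descending chain and using (C.1) gives $\|\zeta\|_{[0,\ell]}\lesssim\|P\|_{C^1([0,\ell])}$. ∎

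*Proof of Theorem 4.6.* Put $\varepsilon=\|\Phi_T^\psi-\Phi_T^\phi\|_{C^2(Q^N)}$. Both flow maps are bounded in $C^s(Q^N)$, so Lemma D.2 gives

$$
\varepsilon\lesssim\|\Phi_T^\psi-\Phi_T^\phi\|_{L^2(\mu_0)}^{(s-2)/(s+dN/2)}.
$$

It therefore suffices to show $\operatorname{err}(\psi,\phi)\lesssim\varepsilon^{(s-2)/(s+4)}$. The error is bounded, so we may assume that $\varepsilon$ is small. Put $\varepsilon_1=\varepsilon^{(s-1)/(s+4)}$, and use the configurations of Section A.2.

For each dipole, the two scalar time-$T$ maps differ by $O(\varepsilon)$ in $C^1$. Lemma C.1(a) gives $\|u_q\|_{C^1([0,R])}\lesssim\varepsilon_1$.

For each probe, the two multipliers in (A.5) differ by $O(\varepsilon)$ in $C^1$. They are bounded away from zero and bounded in $C^1$, so their logarithms also differ by $O(\varepsilon)$ in $C^1$. The functions $a_{pq}$ are bounded in $C^2$ because $s\ge3$. Lemma C.1(b) and (A.6) give $\|\tilde\delta^{pq}\|_{[0,R]}\lesssim\varepsilon_1$. Together with (A.4), this proves the theorem for $K\ge3$.

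For $K=2$, apply both parts of Lemma C.1 to (A.7), with $\ell=2R$. This bounds $r\delta^{12}(r)$ and $r\delta^{21}(r)$ by $O(\varepsilon_1)$ on $[0,2R]$. These functions are bounded in $C^s$ and vanish at $0$. So for $p\ne q$,

$$
\|\delta^{pq}\|_{[0,2R]}\le\|(r\delta^{pq})'\|_{[0,2R]}\lesssim\varepsilon_1^{1-1/s}\le\varepsilon^{(s-2)/(s+4)}.
$$

If $N_q\ge2$, then (A.4) gives the same bound for $\tilde\delta^{qq}$ on $[0,2R]$, and (A.3) gives it for $\delta^{qq}(0)$. ∎

*Proof of Theorem 4.7.* We verify the hypotheses of Theorem D.3 for $\mathscr G(\theta)=\Phi_T^{\psi_\theta}|_{Q^N}$. Let $\theta,\theta'$ lie in a bounded subset of $C^s([0,b])$. Their pair forces are then bounded in $C^s(\mathbb R^d)$. In particular, $\mathscr G(\theta)$ is uniformly bounded.

By Gronwall's inequality,

$$
|\mathscr G(\theta)(X)-\mathscr G(\theta')(X)|\lesssim\int_0^T\big|\mathcal F_{\psi_{\theta-\theta'}}\big(\Phi_t^{\psi_\theta}X\big)\big|\,dt.
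$$

For $X\sim\mu_0$ and $t\le T$, the law of $\Phi_t^{\psi_\theta}X$ has uniformly bounded support. By Liouville's formula it also has a uniformly bounded density. Hence every displacement $x_j-x_i$ with $j\neq i$ has a bounded density, and

$$
\|\mathscr G(\theta)-\mathscr G(\theta')\|_{L^2(\mu_0)}^2\lesssim\int_{|z|^2\le b}|z|^2\,\big|(\theta-\theta')(|z|^2)\big|^2\,dz\asymp\int_0^by^{d/2}\,|(\theta-\theta')(y)|^2\,dy\lesssim\|\theta-\theta'\|_{L^2}^2.
$$

Theorem D.3 now applies. Asymptotically, the posterior gives full mass to a bounded subset of $C^s$ on which
$$\|\Phi_T^{\psi_\theta}-\Phi_T^\phi\|_{L^2(\mu_0)}\lesssim M^{-(s+1)/(2s+3)}.$$
Applying Theorem 4.6 on this set completes the proof. ∎

## D Auxiliary lemmas and theorems

**Lemma D.1 (Fréchet [2]).** A continuous function on $\mathbb R$ whose $n$-th differences vanish for every step size is a polynomial of degree less than $n$.

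Indeed, each mollification has vanishing $n$-th derivative, and the mollifications converge locally uniformly.

**Lemma D.2 (Interpolation; see [1, 3, 13]).** Let $\Omega\subset\mathbb R^n$ be compact and convex, with nonempty interior. If $\|f\|_{C^s(\Omega)}\le\Lambda$ and $0\le j<s$, then

$$
\|f\|_{C^j(\Omega)}\le C\|f\|_\Omega^{1-j/s},\qquad\|f\|_{C^j(\Omega)}\le C\|f\|_{L^2(\Omega)}^{(s-j)/(s+n/2)}.
$$

The constant depends only on $\Omega,s,\Lambda$. It is uniform over intervals whose length is bounded above and away from zero.

**Theorem D.3 (Special case of [11, Theorem 2.2.2]).** Let $\mathcal R=C^s([0,b];\mathbb R^n)$, and let $\mathscr G:\mathcal R\to L^2(\mu_0;\mathbb R^k)$ be measurable. Suppose that on every bounded subset of $\mathcal R$ the functions $\mathscr G(\theta)$ are uniformly bounded, and $\mathscr G$ is Lipschitz from $L^2([0,b])$ to $L^2(\mu_0)$.

Let the prior be the law of $M^{-1/(4s+6)}\vartheta$, where $\vartheta$ is a centered Gaussian element of $\mathcal R$ whose RKHS $\mathcal H$ embeds continuously in $H^{s+1}$. Suppose the data are $M$ independent copies of $(X,\mathscr G(\theta_0)(X)+\sigma\epsilon)$, with $\theta_0\in\mathcal H$, $X\sim\mu_0$, and independent standard Gaussian noise $\epsilon$. Then for $C$ large enough,

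$$
\Pi\Big(\|\theta\|_{\mathcal R}\le C,\ \ \|\mathscr G(\theta)-\mathscr G(\theta_0)\|_{L^2(\mu_0)}\le CM^{-\frac{s+1}{2s+3}}\ \Big|\ \text{data}\Big)\to1\quad\text{in probability}.
$$
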